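\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{booktabs}
\usepackage{titlesec}
\titleformat{\section}{\normalfont\large\bfseries\centering}{\thesection.}{0.5em}{}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newcommand{\A}{\mathcal A}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\sgn}{\operatorname{sgn}}

\title{Minimax Inspection Designs for Marginal Win Odds:\\
Under Bounded Hazards, Two Inspections Give\\ the Root-$n$ Rate and One Does Not}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Efficiency theory for win statistics usually treats the time of a nonterminal event as exactly observed, although events such as relapse are often detected only at inspections. We determine how accurately the marginal win probability can be estimated when the investigator chooses both the inspection times and the estimator. We consider a randomized trial with $n$ patients per arm, complete vital status through a fixed horizon, no covariates, a continuous death time, and a nonterminal event with bounded density. With one inspection per patient, the minimax mean squared error lies between constant multiples of $(\log n)/n$ and $(\log n)(\log\log n)^2/n$. The lower bound covers all sequentially adaptive designs, so none attains the root-$n$ rate uniformly. The upper bound uses random clusters of inspection times drawn before the trial, whereas every design that schedules patients independently has worst-case mean squared error at least of order $n^{-4/5}$. If the density also has $L_2$ modulus of continuity $\{\log(e/\delta)\}^{-\gamma}$, one inspection gives the root-$n$ rate when $\gamma>1/2$ and does not when $\gamma<1/2$. With any fixed number $m\ge2$ of inspections, root-$n$ estimation and Wald inference need no smoothness, and the minimax excess over the efficiency bound for continuous monitoring is of exact order $m^{-2}$.
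\end{abstract}

\section{Introduction}

A prioritized endpoint compares a treated patient with a control patient first on survival and then, if both survive, on a nonterminal event such as relapse. The win probability and the win odds summarize these comparisons \citep{Buyse2010,Pocock2012,Brunner2021}, and \citet{Mao2018} gave such estimands a marginal causal interpretation. The two components are usually observed in different ways. The date of death is known, but relapse is often found only when the patient is scanned or biopsied. Such inspections are costly, and their timing is known to affect the analysis of progression \citep{Panageas2007}. Their timing is also under the investigator's control.

For right-censored outcomes, the theory of win statistics is well developed. \citet{Martinussen2025} treated a scalar event time, and \citet{FangLi2026} constructed doubly robust win statistics for hierarchical endpoints. \citet{Li2026} derived the efficient influence function of the marginal win probability for semi-competing risks under history-dependent censoring. The one-step estimator in that paper is efficient provided, among other conditions, that a bilinear form in the estimation errors of the two arms is $o_p(n^{-1/2})$; this is its condition (C3). The same bilinear form is the starting point of our work. When relapse is seen only at inspections, it decides whether root-$n$ estimation is possible at all.

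For interval-censored outcomes, maximum likelihood estimates smooth linear functionals efficiently under regularity conditions \citep{GW1992,Geskus1999}. \citet{vdLJ2003} studied related data structures that include a terminal event, and \citet{LiLeiDong2026} proposed a win ratio based on conditional win probabilities for coarsened outcomes. In this literature the observation scheme is given. Quadratic functionals are known to require smoothness for root-$n$ estimation \citep{BickelRitov1988}, and under local privacy the smoothness required depends on whether data collection is interactive \citep{Butucea2023}. Adaptive threshold queries have been studied for means, medians and distribution functions \citep{Meister2021}. To our knowledge, the best accuracy attainable for a win probability over all inspection designs has not been determined, even for the Mann--Whitney parameter of a single event time.

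We answer this question, up to a factor $(\log\log n)^2$ in the case of one inspection, for a trial with $n$ patients per arm, complete vital status and no covariates. We assume a continuous death time and a bounded density for the nonterminal event. The results are summarized below, where $\sigma^2$ is the efficiency bound under continuous monitoring and the last row holds for fixed $m$ as $n\to\infty$.

\begin{center}
\begin{tabular}{ll}
\toprule
Design & Worst-case mean squared error\\
\midrule
$m$ inspection times common to all patients & at least $c/m^2$, for every $n$\\
One inspection, patients scheduled independently & at least $c\,n^{-4/5}$\\
One inspection, any sequential design & at least $c(\log n)/n$\\
One inspection, random clusters drawn in advance & at most $C(\log n)(\log\log n)^2/n$\\
$m\ge2$ inspections, best design & excess over $\sigma^2/n$ of order $1/(m^2n)$\\
\bottomrule
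\end{tabular}
\end{center}

The first two rows are benchmarks that follow from standard arguments. The main results are the third and fourth. Coordinating the schedules of different patients removes the polynomial loss of independent scheduling, but a logarithmic loss survives every adaptive strategy. The reason is that the order of two nearby relapses can carry information on about $\log n$ time scales, while a single inspection is informative about essentially one of them. A second inspection, placed shortly after the first, removes the obstruction.

Section~2 defines the estimand and the model. Section~3 describes the admissible designs and states the lower bounds. Section~4 constructs the designs and estimators, and Section~5 discusses the limitations. All proofs are in the Supplementary Material, which follows Section~5.

\section{Setup and Marginal Win Odds}

Rescale time so that the horizon is $1$. Each arm $a\in\{0,1\}$ contains $n$ patients with independent and identically distributed death times $T_1$ and nonterminal event times $T_2$, and the arms are independent. As in \citet{Li2026}, the restricted outcome is $Y=(T_1\wedge1,\ T_2\wedge T_1\wedge1)$. The comparison $h(y_1,y_0)$ equals $1$, $1/2$ or $0$ according as $y_1$ is lexicographically larger than, equal to or smaller than $y_0$. For independent outcomes from the two arms, the win probability and win odds are
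\[
\psi=E\,h(Y^{(1)},Y^{(0)}),\qquad \theta=\psi/(1-\psi).
\]
Put $h_1(y)=E\,h(y,Y^{(0)})$ and $h_0(y)=E\,h(Y^{(1)},y)$. If all outcomes were observed, the efficiency bound for $\sqrt n(\widehat\psi-\psi)$ under the pair of laws $P$ would be
\[
\sigma^2(P)=\Var h_1(Y^{(1)})+\Var h_0(Y^{(0)}).
\]

Define $D=I(T_1>1)$ and $N(t)=D\,I(T_2\le t)$, and let $s_a$ and $H_a(t)$ be their means in arm $a$. Fix $L\ge1$ and $\gamma\ge0$. The model $\mathcal P_\gamma$ consists of all pairs of laws such that, in each arm:
\begin{enumerate}
\item[(A1)] $T_1$ has no atom in $[0,1]$, and $H_a(t)=\int_0^tf_a$ with $0\le f_a\le L$.
\item[(A2)] $\int_0^{1-\delta}\{f_a(t+\delta)-f_a(t)\}^2dt\le L^2\{\log(e/\delta)\}^{-2\gamma}$ for $0<\delta<1$.
\end{enumerate}
The condition on $H_a$ in (A1) holds if the nonterminal hazard is at most $L$. When $\gamma=0$, (A2) follows from (A1), so $\mathcal P_0$ imposes no smoothness. Throughout, $c$ and $C$ denote positive constants that depend only on $L$ and $\gamma$.

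Under (A1), ties in the first component occur only between survivors. Hence
\begin{equation}\label{eq:net}
2\psi-1=d+s_1H_0(1)-s_0H_1(1)+\A(H_0,H_1),
\end{equation}
where $d=E\sgn(T_1^{(1)}\wedge1-T_1^{(0)}\wedge1)$ and
\[
\A(F,G)=\int_0^1(F\,dG-G\,dF).
\]
Only the bilinear term $\A$ is hard to estimate.

\section{Inspection Designs and Information Bounds}

\subsection{Observed Data and Design Assumptions}

The time $T_1\wedge1$ is observed for every patient. An inspection of a living patient at time $t\in[0,1]$ reveals $I(T_2\le t)$. Thus $N(t)$ is known at the end of the trial for every patient who was scheduled at $t$.

A \emph{design with $m$ inspections} carries out inspections one after another. It chooses the next patient and time as a function of a random seed, the deaths and all earlier results. The seed is independent of the outcomes and is available to the estimator. Each patient is inspected at most $m$ times, at increasing times. The design may depend on $n$, $L$ and $\gamma$, and risks include the expectation over the seed.

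A design is \emph{prespecified} if the whole schedule is a function of the seed. It is \emph{independent} if, in addition, the schedules of different patients are independent. They need not be identically distributed, so every deterministic allocation of times to patients is an independent design.

\subsection{Lower Bounds}

We first record two benchmarks. The second is the usual mixture bound for a quadratic functional \citep{BickelRitov1988,Robins2009}.

\begin{prop}\label{prop:bench}
\textup{(a)} If all patients are inspected at the same $m$ fixed times, every estimator satisfies $\sup_{\mathcal P_0}E(\widehat\psi-\psi)^2\ge c/m^2$.

\textup{(b)} For large $n$, every independent design with one inspection and every estimator satisfy $\sup_{\mathcal P_\gamma}E(\widehat\psi-\psi)^2\ge c\,n^{-4/5}(\log n)^{-12\gamma/5}$.
\end{prop}

Now let the design be arbitrary. Define
\[
R_n(\gamma)=\inf\sup_{P\in\mathcal P_\gamma}E_P(\widehat\psi-\psi)^2,\qquad
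\mathcal E_n(m)=\inf\sup_{P\in\mathcal P_0}\bigl\{nE_P(\widehat\psi-\psi)^2-\sigma^2(P)\bigr\}.
\]
The first infimum is over all estimators and all designs with one inspection. The second is over all estimators and all designs with $m$ inspections.

\begin{thm}\label{thm:lower}
\textup{(a)} For each $\gamma\ge0$ and all large $n$,
\[
R_n(\gamma)\ge c\,\frac{1+(\log n)^{1-2\gamma}}{n}.
\]
\textup{(b)} For each $m\ge1$, $\liminf_{n\to\infty}\mathcal E_n(m)\ge c/m^2$.
\end{thm}

The laws used in the proof have no deaths before the horizon and have uniformly bounded hazards. The theorem therefore also holds for the restricted Mann--Whitney parameter of a scalar event time.

\section{Estimation and Asymptotic Properties}

\subsection{One Inspection per Patient}\label{sec:one}

Put $p_a=H_a(1)$ and $u_a(t)=H_a(t)-p_at$, and extend $u_a$ with period $1$. Integration by parts gives
\begin{equation}\label{eq:periodic}
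\A(H_0,H_1)=2p_1\int_0^1u_0-2p_0\int_0^1u_1+2\int_0^1u_0u_1'.
\end{equation}
A \emph{reading} of $u_a$ at $t$ is $N(t)-tN^*(1)$, obtained from two new patients of arm $a$, one inspected at $t$ and the other at $1$. It lies in $[-1,1]$ and has mean $u_a(t)$.

We separate time scales by a Littlewood--Paley decomposition. Fix a smooth even real function $g$, supported in $\{1/2\le|x|\le2\}$, with $\sum_{j\ge0}g^2(x/2^j)=1$ for $|x|\ge1$. Let $k_j(t)=\sum_{\nu\in\mathbb Z}g(\nu/2^j)e^{2\pi\mathrm i\nu t}$, and define the periodic convolutions $\alpha_j=2^jk_j*u_0$ and $\beta_j=k_j'*u_1$. Parseval's identity gives
\begin{equation}\label{eq:LP}
\int_0^1u_0u_1'=\sum_{j\ge0}2^{-j}\int_0^1\alpha_j(x)\beta_j(x)\,dx.
\end{equation}
On fine scales there are too few patients to learn $\alpha_j$ and $\beta_j$ everywhere. We instead measure both accurately at a few random locations $x$, shared by the two arms.

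Let $M=\lceil(\gamma+1/2)\log_2\log n\rceil$ and $r=C_0M$, where $C_0$ is a large integer constant. Let $J$ be the largest integer with $8rJ(M+1)4^J\le n$, and put
\[
j_0=\lceil\tfrac14\log_2n\rceil,\qquad j_1=J-\lceil\gamma\log_2\log n\rceil,\qquad M_j=\min(M,J-j).
\]

\emph{Coarse scales.} In each arm take $\lfloor n/4\rfloor$ readings at independent uniform times. Let $\kappa=\sum_{j<j_0}k_j*k_j$. Estimate the terms $j<j_0$ of \eqref{eq:LP} by averaging $W_0W_1\kappa'(V_0-V_1)$ over all pairs consisting of a control reading $W_0$ at time $V_0$ and a treated reading $W_1$ at time $V_1$. The same patients give sample means for $p_a$ and $\int u_a$. Estimate $d$ and $s_a$ empirically from the death times.

\emph{Fine scales.} A \emph{batch of type $(j,i)$ at $x$} consists of $r4^{i+j}$ readings in each arm. The control readings are taken at independent times $V$ with density $|k_j(x-\cdot)|/\|k_j\|_1$. They are multiplied by $2^j\|k_j\|_1\sgn k_j(x-V)$ and averaged, which gives an unbiased estimate $\widehat\alpha$ of $\alpha_j(x)$. The treated readings give $\widehat\beta$ in the same way, with $k_j'$ in place of $2^jk_j$. The batch returns
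\[
Z_i=\begin{cases}
\widehat\alpha\widehat\beta\,I\{\max(|\widehat\alpha|,|\widehat\beta|)>2^{-i}\},&0\le i<M_j,\\
\widehat\alpha\widehat\beta,&i=M_j,
\end{cases}
\]
and we set $Z_{-1}=0$. For $j_0\le j\le j_1$ and $0\le i\le M_j$, draw $4^{J-j-i}$ independent uniform locations. At each location compute $Z_i-Z_{i-1}$ from new batches, and let $\overline Z_{j,i}$ be the average over the locations. Estimate the terms $j\ge j_0$ of \eqref{eq:LP} by
\begin{equation}\label{eq:fine}
\sum_{j=j_0}^{j_1}2^{-j}\sum_{i=0}^{M_j}\overline Z_{j,i}.
\end{equation}

The fine scales use at most $4rJ(M+1)4^J\le n/2$ patients per arm. Substituting all estimates into \eqref{eq:net}--\eqref{eq:LP} defines $\widehat\psi_1$. The telescoping sum in \eqref{eq:fine} is the device of multilevel Monte Carlo \citep{Giles2008}. Thresholding is used, as for other quadratic functionals \citep{CaiLow2005}, because the signal on a given scale may be either dense or sparse.

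\begin{thm}\label{thm:one}
The design above is prespecified and inspects each patient at most once. For each $\gamma\ge0$ and all large $n$,
\[
\sup_{P\in\mathcal P_\gamma}E_P(\widehat\psi_1-\psi)^2\le C\,\frac{1+(\log n)^{1-2\gamma}(\log\log n)^2}{n}.
\]
Consequently, $R_n(\gamma)\asymp1/n$ if $\gamma>1/2$, and $nR_n(\gamma)=(\log n)^{1-2\gamma+o(1)}$ if $\gamma<1/2$.
\end{thm}

By Theorems~\ref{thm:lower} and~\ref{thm:one}, sequential adaptation can improve the worst-case mean squared error by at most a factor of order $(\log\log n)^2$. By Proposition~\ref{prop:bench}, randomization shared among patients improves it by a power of $n$.

\subsection{Two or More Inspections per Patient}\label{sec:two}

Fix $m\ge2$, and let $Q=\max(1,\lfloor m/3\rfloor)$, $K=\lceil n^{6/19}\rceil$ and $K'=\lceil n^{4/19}\rceil$. Divide $(0,1]$ into $Q$ equal periods, each period into $K$ equal blocks, and each block into $K'$ equal cells. Each patient independently draws $(k,l)$ uniformly from $\{1,\ldots,K\}\times\{1,\ldots,K'\}$. In every period the patient is inspected at the start of block $k$, at the end of cell $l$ of that block, and at the end of the period. If $m=2$, a fair coin decides whether the patient receives the first two of these inspections or only the third.

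For a grid $x_0<\cdots<x_q$, write $F_v=F(x_v)-F(x_0)$ and define
\begin{equation}\label{eq:shoe}
B(F,G)=\sum_{v=1}^q(F_{v-1}G_v-G_{v-1}F_v).
\end{equation}
We use three types of grid: (i) the period endpoints; (ii) the block endpoints of one period; and (iii) the cell endpoints of one block.

For $m\ge3$, the coordinates $N_v$ of type (i) and the last coordinate of each type (ii) grid are always observed. Each other coordinate of type (ii) is selected by the draw with probability $1/K$, and each coordinate of type (iii) with probability $1/(KK')$. For $m=2$ all these probabilities are halved. Let $\widetilde N_v$ equal $N_v$ divided by its selection probability if it is selected, and zero otherwise.

For a treated patient and a control patient, define $\widetilde h$ by
\begin{align*}
2\widetilde h-1={}&\sgn(T_1^{(1)}\wedge1-T_1^{(0)}\wedge1)+D^{(1)}\widetilde N^{(0)}(1)-D^{(0)}\widetilde N^{(1)}(1)\\
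&+\sum_{\text{grids}}B(\widetilde N^{(0)},\widetilde N^{(1)}),
\end{align*}
where $\widetilde N(1)$ is the last coordinate of type (i). Let $\widehat\psi_m$ be the mean of the $n\times n$ array of values of $\widetilde h$.

\begin{thm}\label{thm:two}
For each fixed $m\ge2$,
\[
\limsup_{n\to\infty}\sup_{P\in\mathcal P_0}\bigl\{nE_P(\widehat\psi_m-\psi)^2-\sigma^2(P)\bigr\}\le C/m^2.
\]
Hence all limit points of $\mathcal E_n(m)$ lie between $c/m^2$ and $C/m^2$. Let $\widehat\sigma_m^2$ be the sample variance of the row means of the array plus that of its column means. Then $\sqrt n(\widehat\psi_m-\psi)/\widehat\sigma_m$ converges in distribution to $N(0,1)$, uniformly over laws in $\mathcal P_0$ with $\sigma^2(P)$ bounded away from zero.
\end{thm}

\subsection{Inference for Win Odds}

The map $\psi\mapsto\theta$ is bi-Lipschitz on compact subintervals of $(0,1)$, and the laws in Theorem~\ref{thm:lower} have $\psi\to1/2$. The convergence rates above therefore also hold for $\theta$ when $\psi$ is restricted to $[\epsilon,1-\epsilon]$ with $0<\epsilon<1/2$ and estimates are truncated to that interval. For $m\ge2$ and $\sigma^2(P)>0$, Theorem~\ref{thm:two} and the delta method give the asymptotic $1-\alpha$ confidence limits
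\[
\frac{\widehat\psi_m}{1-\widehat\psi_m}\exp\left\{\pm\frac{z_{1-\alpha/2}\,\widehat\sigma_m}{\sqrt n\,\widehat\psi_m(1-\widehat\psi_m)}\right\}.
\]

\section{Discussion}

Under bounded densities, a fixed calendar common to all patients needs at least of order $\sqrt n$ inspections per patient to estimate the win probability at the root-$n$ rate. Two randomized inspections are enough. One is not, however the design adapts, although its loss is only logarithmic.

The bounds for one inspection differ by $(\log\log n)^2$. We have not closed this gap, and it leaves open whether the root-$n$ rate is attainable at $\gamma=1/2$. The results concern worst-case risk in large samples. The constants were not optimized, and we make no claim about performance at the size of a typical trial. The model also omits the covariates and loss to follow-up treated by \citet{Li2026}. The lower bound of Theorem~\ref{thm:lower}(a) persists in any model containing ours, but optimal designs in those larger models remain to be found.

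\section*{Supplementary Material}

\subsection*{S1. Proof of Theorem~\ref{thm:lower}(a)}

The bound $c/n$ holds even with complete data, by comparing two constant densities that differ by $c/\sqrt n$. We prove the bound $c(\log n)^{1-2\gamma}/n$ by the method of two fuzzy hypotheses \citep{Tsybakov2009}.

\paragraph{The laws.}
There are no deaths before time $1$. Let $\varphi_0$ and $\varphi_1$ vanish outside $[0,1]$ and interpolate linearly the values $(0,1,0,-1,0)$ and $(0,-1,2,-1,0)$ at the points $0,\frac14,\frac12,\frac34,1$. Then
\[
\textstyle\int\varphi_a=0,\qquad|\varphi_a|\le2,\qquad|\varphi_a'|\le12,\qquad\A(\varphi_0,\varphi_1)=4.
\]
A \emph{node} of level $j$ is an interval $I=(t_I,t_I+w_j]\subset(\frac12,1]$, where $w_j=4^{-j}$ and $t_I$ is a multiple of $w_j$. We use the levels with $n^{-9/20}\le w_j\le n^{-7/20}$. Their number is $\ell\asymp\log n$. For a small constant $c_0$, put
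\[
\eta=c_0(\log n)^{-\gamma},\qquad b_j=\frac{\eta w_j}{24\sqrt\ell}.
\]
Write $j(I)$ for the level of $I$, and $b_I=b_{j(I)}$. Given signs $\varepsilon_{a,I}=\pm1$, define
\begin{equation}\label{eq:laws}
H_a(t)=\frac t2+\sum_Ib_I\chi_{a,I}\varepsilon_{a,I}\,\varphi_a\Bigl(\frac{t-t_I}{w_{j(I)}}\Bigr).
\end{equation}
The indicators $\chi_{a,I}$ are defined from coarse to fine levels. The terms of the sum that belong to the strict ancestors of $I$ have a constant total slope on $I$. We set $\chi_{a,I}=1$ if this slope is at most $\eta$ in absolute value, and $\chi_{a,I}=0$ otherwise.

It follows that $|f_a-\frac12|\le2\eta$. Also, $f_a$ is constant on the intervals of a grid with mesh at least $n^{-1/2}$, so the integral in (A2) is at most $16\eta^2\min(1,\delta\sqrt n)$. Considering $\delta\ge1/n$ and $\delta<1/n$ separately shows that the laws belong to $\mathcal P_\gamma$ when $c_0$ is small.

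We need three properties of \eqref{eq:laws}.
\begin{enumerate}
\item[(P1)] $H_a(t)$ depends only on the arm-$a$ signs of nodes containing $t$, and $H_a(t)\in[\frac14,\frac12]$ for $t\in[\frac12,1]$. Changing $\varepsilon_{a,I}$ changes $H_a$ by at most $4\sum_{k\ge j(I)}b_k\le6b_I$.
\item[(P2)] For all signs, $\chi_I:=\chi_{0,I}\chi_{1,I}$ equals $1$ for at least half of the nodes of each level.
\item[(P3)] $2\psi-1=4\sum_Ib_I^2\chi_I\varepsilon_{0,I}\varepsilon_{1,I}$.
\end{enumerate}
Property (P1) is immediate. For (P2), fix the signs and take $t$ uniform on $(\frac12,1]$. The partial sums of the slopes at $t$ form a martingale with second moment at most $\ell\{12\eta/(24\sqrt\ell)\}^2=\eta^2/4$. By Chebyshev's inequality, $\chi_{a,I}=0$ for at most a quarter of the nodes of a level.

For (P3), note that $H_0(1)=H_1(1)$, so $2\psi-1=\A(H_0,H_1)$. Each bump vanishes at the ends of its support and has integral zero. Its $\A$-product with a function that is affine on this support is therefore zero. Only products of two bumps on the same node remain.

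\paragraph{The priors.}
Under the prior $\Pi_\lambda$, the pairs $(\varepsilon_{0,I},\varepsilon_{1,I})$ are independent across nodes, with probabilities
\[
\tfrac14(1+\rho_I\varepsilon_{0,I}\varepsilon_{1,I}),\qquad\rho_I=\lambda/b_I,\qquad0\le\lambda\le\lambda_0=c_1/\sqrt n.
\]
For large $n$, $\rho_I\le1/2$. Since $\chi_I$ depends only on coarser signs, (P3) gives
\[
2\psi-1=4\lambda\sum_Ib_I\chi_I+\xi,\qquad E\xi^2\le16\sum_Ib_I^4\le Cn^{-21/20}.
\]
By (P2), the first term at $\lambda=\lambda_0$ is at least
\[
\Delta=\lambda_0\eta\sqrt\ell/24\asymp n^{-1/2}(\log n)^{1/2-\gamma}.
\]
Thus, with probability tending to one, $2\psi-1\le\Delta/4$ under $\Pi_0$ and $2\psi-1\ge3\Delta/4$ under $\Pi_{\lambda_0}$.

We will show that, for every design and every value of its seed, the Fisher information about $\lambda$ in the data satisfies
\begin{equation}\label{eq:info}
\mathcal I(\lambda)\le Cn,\qquad0\le\lambda\le\lambda_0,
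\end{equation}
with $C$ independent of $c_1$. The total variation distance between the two mixtures is then at most $\frac12\int_0^{\lambda_0}\mathcal I(\lambda)^{1/2}d\lambda\le1/4$ for small $c_1$. Under one of the priors, any estimator of $2\psi-1$ then errs by at least $\Delta/4$ with probability at least $1/4$, which proves the theorem.

\paragraph{An enlarged experiment.}
Fix the seed. The design makes at most $2n$ inspections. Each is of a new patient and, given the signs and the past, has a Bernoulli$\{H_a(t)\}$ result. We give the analyst additional data, which can only increase the information.

Initially no node is \emph{disclosed}. A node is \emph{open} if it is undisclosed and all its strict ancestors are disclosed. An inspection is \emph{charged} to the open node containing its time, if there is one. As soon as $\lceil b_I^{-2}\rceil$ inspections have been charged to $I$, both signs of $I$ are disclosed in a separate step. We say that these inspections and this disclosure are the \emph{steps of $I$}.

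Let $\mathcal F_v$ be generated by the first $v$ steps of the experiment, and let $\mathcal F_\infty$ contain all of them. The number of steps is bounded. The nature of step $v$, including the node to which it belongs, is determined by $\mathcal F_{v-1}$. The score for $\lambda$ in the enlarged experiment is $E(S\mid\mathcal F_\infty)$, where
\[
S=\sum_I\frac{\zeta_I}{b_I},\qquad\zeta_I=\frac{\varepsilon_{0,I}\varepsilon_{1,I}}{1+\rho_I\varepsilon_{0,I}\varepsilon_{1,I}}.
\]
Note that $E\zeta_I=0$ and $|\zeta_I|\le2$. The next lemma shows that information about an undisclosed $\zeta_I$ is of second order, because it requires evidence about both arms.

\begin{lem}\label{lem:second}
Let $\mathcal K$ be a set of nodes of level $k$. Let $\tau$ be a bounded $(\mathcal F_v)$-stopping time such that no node of $\mathcal K$ is disclosed in the first $\tau$ steps. Let $U_I$ count the inspections in these steps whose times lie in $I$. Then
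\[
E\Bigl[E\Bigl(\sum_{I\in\mathcal K}\zeta_I\Bigm|\mathcal F_\tau\Bigr)^2\Bigr]\le Cb_k^4\sum_{I\in\mathcal K}EU_I^2.
\]
\end{lem}

\begin{proof}
Stop the experiment at $\tau$. Let $\mathcal G_v$ be generated by $\mathcal F_v$ and the signs of all nodes outside $\mathcal K$. By Jensen's inequality it suffices to prove the bound with $\mathcal G_\tau$ in place of $\mathcal F_\tau$.

By (P1), the likelihood of the remaining signs has the form $\prod_{I\in\mathcal K}\prod_a\mathcal L_{a,I}(\varepsilon_{a,I})$, where $\mathcal L_{a,I}$ involves only the arm-$a$ inspections in $I$. Put $X_{a,I}=\log\{\mathcal L_{a,I}(1)/\mathcal L_{a,I}(-1)\}$ and $\mu_{a,I}=\tanh(X_{a,I}/2)$. Bayes' formula gives
\[
E(\zeta_I\mid\mathcal G_v)=\frac{\mu_{0,I}\mu_{1,I}}{1+\rho_I\mu_{0,I}\mu_{1,I}}.
\]
These martingales start at zero, and no two of them move in the same step. They are therefore orthogonal. Moreover, the square of the right side is at most $2\sum_a\min(1,X_{a,I}^4)$.

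Now condition on all signs. By (P1), an inspection in $I$ changes $X_{a,I}$ by at most $Cb_k$. The conditional mean of this change is, up to sign, a Kullback--Leibler divergence between Bernoulli laws, and is at most $Cb_k^2$ in absolute value. At time $\tau$ we thus have $X_{a,I}=X'+X''$, where $|X''|\le Cb_k^2U_I$ and $X'$ is a martingale whose squared increments sum to at most $Cb_k^2U_I$. By Burkholder's inequality, the fourth moment of a martingale is at most a constant times the second moment of this sum. Hence
\[
E\min(1,X_{a,I}^4)\le8E(X')^4+8E(X'')^2\le Cb_k^4EU_I^2.\qedhere
\]
\end{proof}

\paragraph{Combining the scales.}
Given $\mathcal F_v$, the likelihood and the prior factor over the subtrees rooted at the open nodes. These subtrees are therefore conditionally independent. Consequently, a step of $I$ changes the conditional mean of $\zeta_{I'}$ only if $I'\subseteq I$. An uncharged inspection has a known law and changes none of these means.

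For $e\ge0$, let $S_{I,e}$ be the sum of $\zeta_{I'}$ over the nodes $I'\subseteq I$ of level $j(I)+e$. Empty sums are omitted below. The preceding observation gives $E(S\mid\mathcal F_\infty)=\sum_{e\ge0}\Gamma_e$, where
\[
\Gamma_e=\sum_I\frac1{b_{j(I)+e}}\sum_{v\text{ a step of }I}\bigl\{E(S_{I,e}\mid\mathcal F_v)-E(S_{I,e}\mid\mathcal F_{v-1})\bigr\}.
\]
For fixed $e$, the summands are orthogonal martingale differences, since each step belongs to at most one node.

Let $\tau_I$ be the step that discloses $I$, or the final step if $I$ is never disclosed. All steps of $I$ occur by $\tau_I$. Let $V_I$ count the inspections with times in $I$ up to $\tau_I$, and let $m_I$ count the inspections charged to $I$.

For $e\ge1$, the inner sum in $\Gamma_e$ has second moment at most $E\{E(S_{I,e}\mid\mathcal F_{\tau_I})^2\}$. No strict descendant of $I$ is disclosed by $\tau_I$, so Lemma~\ref{lem:second} bounds this by $Cb_{j(I)+e}^4EV_I^2$.

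For $e=0$, apply the lemma just before the disclosure of $I$, or at the end if there is none. This is a stopping time because disclosure is predictable. The disclosure step adds at most $16b_I^{-2}P(I\text{ is disclosed})\le16Em_I$ to $E\Gamma_0^2$. Since $\sum_Im_I\le2n$ and $b_{j+e}=4^{-e}b_j$, we obtain
\begin{equation}\label{eq:Gamma}
E\Gamma_e^2\le C\,16^{-e}\Bigl(n+E\sum_Ib_I^2V_I^2\Bigr),\qquad e\ge0.
\end{equation}

Each inspection counted by $V_I$ is charged to a node $I^*\supseteq I$. Let $m_{I^*,I}$ count the inspections in $I$ that are charged to $I^*$. By the Cauchy--Schwarz inequality,
\[
V_I^2\le2\sum_{I^*\supseteq I}2^{j(I)-j(I^*)}m_{I^*,I}^2.
\]
The sum of $m_{I^*,I}^2$ over the nodes $I\subseteq I^*$ of one level is at most $m_{I^*}^2$. The disclosure rule ensures that $b_{I^*}^2m_{I^*}\le2$. Therefore
\[
\sum_Ib_I^2V_I^2\le2\sum_{I^*}b_{I^*}^2m_{I^*}^2\sum_{e\ge0}8^{-e}\le C\sum_{I^*}m_{I^*}\le Cn.
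\]
By \eqref{eq:Gamma} and Minkowski's inequality, $\mathcal I(\lambda)^{1/2}\le C\sqrt n\sum_e4^{-e}$. This proves \eqref{eq:info}.\qed

\subsection*{S2. Proofs of Theorem~\ref{thm:lower}(b) and Proposition~\ref{prop:bench}}

\paragraph{Theorem~\ref{thm:lower}(b).}
Let $P^*$ have no deaths and $H_a(t)=t/2$, and write $\sigma_*^2=\sigma^2(P^*)$. Under $P^*$, the functions $\phi_a=h_a-1/2$ are bounded, centered, and affine in $T_2$ with slope $\pm1/2$ on $[0,1)$. For $|\lambda|\le n^{-1/4}$, let $P_\lambda$ have density $1+\lambda\phi_a$ relative to $P^*$ in arm $a$. Uniformly in $\lambda$, we have $d\psi/d\lambda\to\sigma_*^2$ and $\sigma^2(P_\lambda)\to\sigma_*^2$, and the complete-data information is $n\{\sigma_*^2+o(1)\}$.

Given the seed and the results, each outcome is restricted to an interval and the patients remain independent. The information lost is therefore the sum, over patients, of the expected conditional variances of their scores.

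Consider one patient, and condition also on the outcomes of all the others, which can only decrease the expected conditional variance. The inspection times that this patient would receive if all results were negative are now fixed, and inspections after a positive result add nothing. Thus the data locate an event in $[0,1)$ only within one of at most $m+1$ fixed intervals. If their lengths are $w_v$, the expected conditional variance is at least
\[
\sum_v\frac{w_v^3}{96}-o(1)\ge\frac1{96(m+1)^2}-o(1).
\]
Hence $\mathcal I(\lambda)\le n\{\sigma_*^2-c/m^2+o(1)\}$ for every design.

The van Trees inequality \citep{GillLevit1995} bounds the Bayes risk below by $(E\,d\psi/d\lambda)^2/\{E\mathcal I(\lambda)+\mathcal I_{\rm prior}\}$, for a smooth prior density that vanishes at the ends of its interval and has Fisher information $\mathcal I_{\rm prior}$. A squared cosine prior has $\mathcal I_{\rm prior}=O(\sqrt n)$. So $n$ times the Bayes risk is at least $\sigma_*^4/(\sigma_*^2-c/m^2)-o(1)\ge\sigma_*^2+c/m^2-o(1)$.\qed

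\paragraph{Proposition~\ref{prop:bench}.}
For (a), the fixed times divide $[0,1]$ into at most $m+1$ intervals with lengths $w_v$. On each interval add to $t/2$ a rescaled copy of $\varphi_a$ with coefficient $w_v/48$. Reversing the sign of all bumps in arm $1$ leaves the law of the data unchanged. It changes $2\psi-1$ by $8\sum_v(w_v/48)^2\ge c/m$.

For (b), use \eqref{eq:laws} with a single level of width $w$, amplitude $b=\eta w/24$ and $\chi=1$. Keep only the nodes whose expected number of inspections is at most $8nw$; these are at least half of all nodes. Give them a common sign correlation $\rho\in[0,1/2]$. Independence of the schedules gives $EU_I^2\le C(nw)^2$ when $nw\ge1$. By Lemma~\ref{lem:second}, with no disclosures, the information about $\rho$ is at most $C\eta^4n^2w^5$.

Choose $w\asymp(\eta^4n^2)^{-1/5}$ so that this bound is at most $1$. The mixtures at $\rho=0$ and $\rho=1/2$ are then within total variation distance $1/4$. By (P3), the prior means of $\psi$ differ by at least $c\eta^2w$, while its prior standard deviations are at most $C\eta^2w^{3/2}$. The risk is therefore at least $c\eta^4w^2\asymp\eta^{12/5}n^{-4/5}$.\qed

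\subsection*{S3. Proof of Theorem~\ref{thm:one}}

\paragraph{Size of the coefficients.}
By Poisson summation, $\|k_j\|_1\le C$ and $\|k_j'\|_1\le C2^j$, and $k_j$ has a periodic primitive with $L_1$ norm at most $C2^{-j}$. Since $|u_a'|\le L$, it follows that $|\alpha_j|,|\beta_j|\le C$.

For the periodic extension of $f_a$, (A2) gives
\[
\|f_a(\cdot+\delta)-f_a\|_2^2\le L^2\{\log(e/\delta)\}^{-2\gamma}+L^2\delta.
\]
The average of $|e^{2\pi\mathrm i\nu\delta}-1|^2$ over $0<\delta<2^{-j_0}$ is at least $1$ when $|\nu|\ge2^{j_0-1}$. Thus the squared Fourier coefficients of $f_a$ at these frequencies sum to at most $C(\log n)^{-2\gamma}$. By Parseval's identity,
\begin{equation}\label{eq:energy}
\sum_{j\ge j_0}\int_0^1(\alpha_j^2+\beta_j^2)\le C(\log n)^{-2\gamma}.
\end{equation}

\paragraph{Coarse scales.}
The kernel $W_0W_1\kappa'(V_0-V_1)$ has mean $\int u_0(\kappa*u_1')$, which is the sum of the terms $j<j_0$ of \eqref{eq:LP}. The Fourier coefficients of $\kappa$ lie in $[0,1]$. Hence the two projections of the kernel have second moments at most $\max_a\|\kappa*u_a'\|_2^2\le L^2$, and the kernel has second moment at most $\|\kappa'\|_2^2\le C8^{j_0}\le Cn^{3/4}$. By the Hoeffding decomposition, its average has variance $O(1/n)$. The estimates of $d$, $s_a$, $p_a$ and $\int u_a$ are bounded and have mean squared error $O(1/n)$, so the same is true of their products.

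\paragraph{One location.}
Fix $j$ and $x$. Write $\alpha=\alpha_j(x)$, $\beta=\beta_j(x)$ and $z=\max(|\alpha|,|\beta|)\le C$. We claim that
\begin{equation}\label{eq:local}
\sum_{i=-1}^{M_j}4^iE(Z_i-\alpha\beta)^2\le C(z^2+4^{-M_j}).
\end{equation}
In a batch of type $(j,i)$, the estimates $\widehat\alpha$ and $\widehat\beta$ are independent and unbiased. Each averages $r4^{i+j}$ independent terms bounded by $C2^j$. Therefore
\begin{equation}\label{eq:prod}
4^iE(\widehat\alpha\widehat\beta-\alpha\beta)^2\le C(z^2/r+4^{-i}/r^2).
\end{equation}
This bounds the term $i=M_j$ of \eqref{eq:local}. The term $i=-1$ is at most $z^4\le Cz^2$.

Let $0\le i<M_j$, and let $\Omega$ be the event that both estimation errors are at most $2^{-i-1}$. Hoeffding's inequality gives $P(\Omega^c)\le4e^{-cr}$. It also shows that $\widehat\alpha\widehat\beta$ has a bounded fourth moment. By the Cauchy--Schwarz inequality, $\Omega^c$ contributes at most $Ce^{-cr/2}\le C64^{-M}$ to $E(Z_i-\alpha\beta)^2$, provided that $C_0$ is large.

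On $\Omega$ there are two cases. If the threshold is not exceeded, then $z\le2^{1-i}$ and $(Z_i-\alpha\beta)^2\le z^4$. If it is exceeded, then $z\ge2^{-i-1}$, and the right side of \eqref{eq:prod} is at most $Cz^2/r$. Altogether,
\[
4^iE(Z_i-\alpha\beta)^2\le4^iz^4I(z\le2^{1-i})+Cz^2/r+C16^{-M}.
\]
The first term sums over $i$ to at most $Cz^2$. So does the second, because $M\le r$. The third sums to at most $C4^{-M}$. This proves \eqref{eq:local}.

\paragraph{Summation over scales.}
The expectations in \eqref{eq:fine} telescope, and $E(Z_{M_j}\mid x)=\alpha_j(x)\beta_j(x)$. Thus \eqref{eq:fine} is unbiased for the terms $j_0\le j\le j_1$ of \eqref{eq:LP}. The contributions of different locations are independent. By \eqref{eq:local}, the variance is at most
\[
\sum_{j=j_0}^{j_1}\sum_{i=0}^{M_j}\frac{4^{-j}}{4^{J-j-i}}E(Z_i-Z_{i-1})^2
\le C4^{-J}\sum_{j=j_0}^{j_1}\Bigl\{\int_0^1(\alpha_j^2+\beta_j^2)+4^{-M_j}\Bigr\}.
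\]
Here $\sum_j4^{-M_j}\le J4^{-M}+C4^{j_1-J}\le C(\log n)^{-2\gamma}$. Together with \eqref{eq:energy}, this bounds the variance by $C4^{-J}(\log n)^{-2\gamma}$.

By \eqref{eq:energy}, the omitted terms $j>j_1$ sum in absolute value to at most $C2^{-j_1}(\log n)^{-2\gamma}\le C2^{-J}(\log n)^{-\gamma}$. Finally, the definition of $J$ gives $4^{-J}\le C(\log n)(\log\log n)^2/n$. The risk bound follows, and the remaining assertions follow from Theorem~\ref{thm:lower}(a).\qed

\subsection*{S4. Proof of Theorem~\ref{thm:two}}

\paragraph{Bias.}
For two patient paths, $B(N^{(0)},N^{(1)})$ equals $\sgn(T_2^{(1)}-T_2^{(0)})$ if the paths jump in different intervals of the grid, and zero otherwise. If both paths jump, and do so in different cells, exactly one of our grids contributes. The weighted coordinates are conditionally unbiased, and the two patients' draws are independent. Hence the conditional mean of $\widetilde h$ given the outcomes equals $h$, unless both paths jump in the same cell, in which case it equals $1/2$. Given either outcome, this exception has probability at most $L/(KK')$. The bias is therefore $O(n^{-10/19})$.

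\paragraph{Second moment of the kernel.}
Only grids whose range contains both jumps contribute to $\widetilde h$, and there is at most one such grid of each type. The term of type (i) is bounded.

The term of type (ii) is $O(K^2)$ when the two draws of $k$ are adjacent, which has probability at most $2/K$. It is $O(K)$ otherwise.

The term of type (iii) is $O\{(KK')^2\}$. It vanishes unless both jumps lie in one block, both patients select that block, and their draws of $l$ are adjacent. This has probability at most $C/(K^3K')$. Thus
\[
E\widetilde h^2\le C(K^3+KK'^3)\le Cn^{18/19}.
\]

\paragraph{Projections.}
Let $\widetilde h_a$ be the conditional mean of $\widetilde h$ given the outcome and draw of the arm-$a$ patient. It is obtained by replacing the other patient's weighted coordinates by increments of $H_{1-a}$. In \eqref{eq:shoe}, the coefficient of $G_v$ is $F_{v-1}-F_{v+1}$ for $v<q$ and $F_{q-1}$ for $v=q$. By (A1), these coefficients are bounded by $2L$ times the mesh and by $L$ times the range of the grid, respectively. The same holds with the arms interchanged.

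The term of type (ii) in $\widetilde h_a$ is therefore at most $C/Q$ in absolute value. So is the term of type (iii), unless the patient selects the last cell of the block containing the jump. That event has conditional probability at most $1/(KK')$, and on it the term is at most $CK'/Q$. The remaining terms do not depend on the draw when $m\ge3$, and are bounded when $m=2$. Since $K'\le K$,
\[
\Var(\widetilde h_a\mid Y^{(a)})\le C/m^2,\qquad E(\widetilde h_a\mid Y^{(a)})=h_a(Y^{(a)})+o(1),\qquad|\widetilde h_a|\le CK'.
\]

\paragraph{Conclusion.}
By the Hoeffding decomposition, uniformly over $\mathcal P_0$,
\[
n\Var\widehat\psi_m=\Var\widetilde h_1+\Var\widetilde h_0+O(E\widetilde h^2/n)\le\sigma^2(P)+C/m^2+o(1).
\]
Together with the bias bound and Theorem~\ref{thm:lower}(b), this proves the first two assertions.

The degenerate part of $\widehat\psi_m$ is $o_p(n^{-1/2})$. Also $\Var\widetilde h_1+\Var\widetilde h_0\ge\sigma^2(P)-o(1)$ and $K'=o(\sqrt n)$, so Lindeberg's theorem applies to the linear part along any sequence of laws with $\sigma^2(P)$ bounded away from zero. Each row or column mean differs from the corresponding $\widetilde h_a$ by a term with second moment at most $E\widetilde h^2/n=o(1)$. Finally, $E\widetilde h_a^4\le CK'^2=o(n)$, so Chebyshev's inequality gives $\widehat\sigma_m^2-\Var\widetilde h_1-\Var\widetilde h_0=o_p(1)$. Slutsky's theorem completes the proof.\qed

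\end{document}
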